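\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf\large On the One-Dimensional Inverse Flow Matching Problem:\\
Uniqueness without Analytic Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\vspace{-10mm}\begin{abstract}
Korotin and Pammer proved that a transport plan between two distributions on the line with finite exponential moment is determined by the intermediate distributions of flow matching (FM). Their proof rests on analytic continuation in two variables. This note replaces that step by one application of dominated convergence to explicit polynomials, and uses neither complex analysis nor any theorem on the moment problem. The same polynomials show that only one of the two distributions needs an exponential moment.
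\end{abstract}

\vspace{2mm}We give an elementary proof of the main theorem of \cite{kp}, on uniqueness in the inverse flow matching problem. Throughout, $\mathcal{P}_{\rm exp}(\R^D)$ is the set of probability distributions $p$ on $\R^D$ for which
$$\int e^{\lambda\|x\|_2}\,dp(x)<\infty\quad\text{for some }\lambda>0.$$
We treat the main case $D=1$ first and the Gaussian case afterwards.

In the \underline{\textbf{forward problem}} of FM \cite{liu}, one is given a plan $\pi\in\Pi(p_0,p_1)$, that is, the law of a pair $(X_0,X_1)$ with $X_0\sim p_0$ and $X_1\sim p_1$. The straight trajectory
$$X_t=(1-t)X_0+tX_1,\qquad t\in[0,1],$$
defines the distributions $p_t^\pi=\text{Law}(X_t)$, and the task is to compute the velocity field $v_t^\pi(x)=\E[X_1-X_0\,|\,X_t=x]$ that generates them.

The \underline{\textbf{inverse problem}} asks whether these data determine $\pi$. For $D=1$, the distributions $p_t^\pi$ give the characteristic function
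$$\phi_\pi(a,b)=\E e^{i(aX_0+bX_1)}$$
at the points with $ab\ge0$, and the whole difficulty is to reach the remaining points. In \cite[Theorem 1]{kp} this is done by continuing $\phi_\pi$ analytically. The result also follows from older work on projections of measures, begun by R\'enyi \cite{renyi} and Gilbert \cite{gilbert} and developed in \cite{bmr,cfr}: one recovers the mixed moments and then appeals to moment determinacy, for instance to Carleman's theorem. Identity \eqref{eq:poly} below is the easy first half of that classical argument. Our contribution is the direct passage from this identity to $\phi_\pi$.

Beyond calculus, we use only the dominated convergence theorem and the fact that two distributions on $\R^2$ whose characteristic functions agree \emph{everywhere} are equal.

\begin{theorem}[On Recovering the Plan from the Intermediate Distributions in Dimension One \cite{kp}]\label{thm:main}
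Let $p_0,p_1\in\mathcal{P}_{\rm exp}(\R)$ and $\pi,\pi'\in\Pi(p_0,p_1)$. Suppose that $p_t^\pi=p_t^{\pi'}$ for every $t\in[0,1]$. Then $\pi=\pi'$.
\end{theorem}

\begin{proof}
Let $(X_0,X_1)\sim\pi$ and $(X_0',X_1')\sim\pi'$, and take $\lambda>0$ such that $e^{\lambda|X_0|}+e^{\lambda|X_1|}$ is integrable. For every polynomial $Q$ and all $a,b\in\R$,
\begin{equation}\label{eq:poly}
\E\,Q(aX_0+bX_1)=\E\,Q(aX_0'+bX_1').
\end{equation}
Indeed, both sides are polynomials in $(a,b)$, and they agree for $a,b>0$, where $aX_0+bX_1=(a+b)X_{b/(a+b)}$. We apply this to
$$Q_n(u)=\prod_{n<k\le ne^{1/\varepsilon}}\Big(1+\frac{i\varepsilon u}{k}\Big),\qquad\varepsilon>0.$$
With $c=\frac12\int_0^\infty\log(1+s^{-2})\,ds<\infty$, we have for every real $u$
\begin{equation}\label{eq:Q}
\lim_{n\to\infty}Q_n(u)=e^{iu},\qquad |Q_n(u)|\le e^{c\varepsilon|u|}.
\end{equation}
The limit holds because $1+z=e^{z+O(|z|^2)}$ as $z\to0$, while $\sum 1/k\to1/\varepsilon$ and $\sum1/k^2\to0$ over the range of the product. The bound holds because
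$$\log|Q_n(u)|\le\frac12\sum_{k\ge1}\log\Big(1+\frac{\varepsilon^2u^2}{k^2}\Big)\le\frac12\int_0^\infty\log\Big(1+\frac{\varepsilon^2u^2}{s^2}\Big)ds=c\varepsilon|u|.$$

Given any $a,b\in\R$, choose $\varepsilon$ with $c\varepsilon(|a|+|b|)\le\lambda$. Then $|Q_n(aX_0+bX_1)|\le e^{\lambda|X_0|}+e^{\lambda|X_1|}$, and likewise for $(X_0',X_1')$. Dominated convergence in \eqref{eq:poly} gives $\phi_\pi(a,b)=\phi_{\pi'}(a,b)$. Hence $\pi=\pi'$.
\end{proof}

\vspace{-1mm}The proof depends on the factor $\varepsilon$ in \eqref{eq:Q}. The Taylor polynomials of $e^{iu}$ come with the bound $e^{|u|}$, so they yield $\phi_\pi=\phi_{\pi'}$ only near the origin. The usual arguments must then propagate the equality. They either extend $\phi_\pi$ holomorphically to a strip or tube and apply the identity theorem, or re-expand it along a chain of intervals, as in \cite[Theorem 30.1]{bill}. For $Q_n$, lengthening the product increases the phase without limit, since $\sum1/k$ diverges, but leaves the bound on the modulus intact, since $\sum1/k^2$ converges. Every frequency is therefore reached in one step.

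The ingredients of \eqref{eq:Q} are classical. The polynomial $Q_n$ is a quotient of two partial products from the Euler--Gauss formula for the Gamma function, and such products, with $d/dx$ in place of $iu$, occur in the inversion theory of Hirschman and Widder \cite{hw}. The existence of polynomial approximations with exponential weights is also well known \cite{lub}. We have not seen these products used to prove uniqueness from projections.

Some condition on the tails is necessary, as a standard kind of example shows. Let $f(x)\propto(1-\cos x)/x^2$ be the density with characteristic function $T(a)=\max(1-|a|,0)$. The Fourier transforms of $f(x)f(y)$ and $f(x)f(y)\big(1+\cos(x-y)\big)$ differ by
$$\tfrac12\big[T(a+1)T(b-1)+T(a-1)T(b+1)\big],$$
which vanishes for $ab\ge0$. Thus they are the densities of two different plans with the same $p_t$ for all $t\in[0,1]$. However, it is enough to restrict the tails at one endpoint. This covers Gaussian noise $p_0$ with an arbitrary data distribution $p_1$.

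\begin{theorem}[On Recovering the Plan with an Exponential Moment at One Endpoint]
Theorem~\ref{thm:main} remains true if one of $p_0,p_1$ belongs to $\mathcal{P}_{\rm exp}(\R)$ and the other is any probability distribution on $\R$.
\end{theorem}

\begin{proof}
Reversing time if necessary, assume $\E e^{\lambda|X_1|}<\infty$. Fix $a\in\R$. Since $p_1$ has all moments, the function $b\mapsto\phi_\pi(a,b)-\phi_{\pi'}(a,b)$ can be differentiated any number of times under the expectation. It vanishes when $ab\ge0$, so all its derivatives at $b=0$ vanish. In other words, $\E[e^{iaX_0}X_1^j]=\E[e^{iaX_0'}(X_1')^j]$ for all $j\ge0$. Consequently, for every $b\in\R$,
$$\E\big[e^{iaX_0}Q_n(bX_1)\big]=\E\big[e^{iaX_0'}Q_n(bX_1')\big].$$
Choose $\varepsilon$ with $c\varepsilon|b|\le\lambda$ and let $n\to\infty$. By \eqref{eq:Q} and dominated convergence, $\phi_\pi(a,b)=\phi_{\pi'}(a,b)$.
\end{proof}

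\vspace{-1mm}For completeness, we turn to the Gaussian result \cite[Theorem 2]{kp}, which holds in any dimension. Its original proof is already short and uses the formula for a Gaussian conditional mean. The tower property can take the place of that formula, and then the covariances need not be invertible.

\begin{theorem}[On Recovering a Gaussian Plan from the Initial Velocity \cite{kp}]\label{thm:gauss}
Let $\pi,\pi'\in\Pi(p_0,p_1)$ be jointly Gaussian, where $p_j=\mathcal N(\mu_j,\Sigma_j)$ on $\R^D$ for $j=0,1$. Suppose that $v_0^\pi=v_0^{\pi'}$ holds $p_0$-almost everywhere. Then $\pi=\pi'$.
\end{theorem}

\begin{proof}
A Gaussian plan with given marginals is specified by its cross-covariance $S=\E[(X_0-\mu_0)X_1^\top]$. Conditioning on $X_0$ gives
$$S=\int(x-\mu_0)\big(x+v_0^\pi(x)\big)^{\!\top}dp_0(x),$$
and this integral is the same for $\pi$ and $\pi'$.
\end{proof}

\vspace{-1mm}The restriction to Gaussian plans in Theorem~\ref{thm:gauss} matters. Zhang and Zheng \cite[Theorem 1]{zz} recently showed that for $D\ge2$ every nondegenerate Gaussian plan shares all its distributions $p_t^\pi$ and velocities $v_t^\pi$ with infinitely many non-Gaussian plans.

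\vspace{1mm}
\noindent\textbf{Conclusion.} One-dimensional uniqueness in the inverse FM problem follows from two elementary facts. A polynomial that vanishes on a quadrant is zero, and $e^{iu}$ is the limit of explicit polynomials bounded by an exponential of arbitrarily small rate. No continuation of the characteristic function is required.

\end{document}
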